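# Cluster Recovery via Cross-Predictability: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Gu and Whitehouse state that, for a stationary Gaussian vector autoregression with a block diagonal transition matrix and a separation condition, their regularized Dantzig selector uses only time series from the correct cluster. We show that this theorem is false as printed. For independent clusters with identity covariance, its conclusion fails with high probability at every regularization parameter it allows. We then give a short, self-contained proof of a corrected theorem. If all variances are at most one and the loss is truncated from below at the noise level, cluster recovery holds under the original separation condition (read with a positive denominator) throughout the original parameter range. General variances require normalizing one constant. The proof replaces a candidate solution by a better one inside the cluster and needs no dual certificate.

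## 1 INTRODUCTION

A large collection of time series can be grouped by asking which series help to predict which others. Hong, Gu and Whitehouse [6] develop this idea for the case where the number of series $d$ exceeds their length $T$. They estimate each row of an autoregressive transition matrix by minimizing an $\ell_\infty$ loss plus an $\ell_1$ penalty. Their main result, Theorem 4.3 of [6], asserts that for an explicit range of the regularization parameter $\lambda$, every estimated row is nonzero and supported on its own cluster.

Our aim was a simpler proof of that theorem. **The printed statement cannot be proved, because it is false.** There are two separate obstacles. First, the estimator keeps reducing its loss below the noise level, and it uses series from other clusters to do so. Second, the lower endpoint for $\lambda$ scales incorrectly when the units of the data change. Adjusting the endpoints is not enough: in some models that satisfy the hypotheses, no common value of $\lambda$ works.

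We therefore prove a corrected theorem. We truncate the loss from below at the noise level $\rho$ defined in [6], and we divide the product of inradii in the hypothesis by the square of the largest variance. The second change can be omitted when all variances are at most one. The conclusion then holds in full, with no upper limit on $\lambda$ and with failure probability $d^{-4}$ in place of $6/d$. Under the same normalized hypothesis, we obtain cluster recovery for the unmodified constrained estimator of [6], and a bound on the out-of-cluster weight of the unmodified regularized one.

The proof consists of a Chernoff bound, a norm inequality and an exchange of coefficients. All three are proved here.

**Notations** For an index set $S$ with complement $S^c$, we write $v_S$ and $M_{S,S'}$ for subvectors and submatrices. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\|M\|_{\max}=\max_{ij}|M_{ij}|$. We often use $\|Mv\|_\infty\le\|M\|_{\max}\|v\|_1$. The convex hull of the columns of $M$ and their negatives is $\mathcal P(M)$. Finally, $x_+=\max\{x,0\}$.

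## 2 RELATED WORK

Two lines of research are relevant.

**Autoregression and Clustering** The constrained estimator below is due to Han, Lu and Liu [5], who adapt the Dantzig selector [3] and recover signs after thresholding. Covariance deviation bounds for such processes appear in [5, 1]. Our Lemma A.1 is of the same kind and uses the standard moment generating function calculation for Gaussian quadratic forms (see [7]). Inradius conditions come from subspace clustering [10], where Qu and Xu [9] study a Dantzig-type estimator. We know of no earlier correction or alternative proof of the theorem of [6]. We did not have access to its supplementary proof, so our counterexamples address the statement and do not locate a particular faulty step.

**Support Recovery** Gai, Zhu and Lin [4] prove selection consistency of the Dantzig selector under irrepresentable conditions, and Lounici [8] treats its thresholded version under coherence conditions. The closest ancestor of our argument is Tropp's exact recovery condition [11]: an outside predictor is useless to $\ell_1$ minimization if inside predictors can replace it at smaller cost. We borrow that idea. The additional work is to obtain the condition from the inradii and to control the residuals outside the cluster after the replacement.

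## 3 METHODOLOGY

### 3.1 The VAR Model

We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process

$$X_{t+1}=AX_t+Z_t,\qquad a:=\|A\|_2<1. \tag{3.1}$$

The $Z_t\sim N(0,\Psi)$ are i.i.d., and $Z_t$ is independent of $(X_u)_{u\le t}$. Thus $X_t\sim N(0,\Sigma)$ with $\Sigma=A\Sigma A^\top+\Psi$, and $\Sigma_1:=\mathbb E X_tX_{t+1}^\top=\Sigma A^\top$. We assume that all variances are positive and put $\sigma=\max_j\Sigma_{jj}$.

The matrix $A=\operatorname{diag}(A_1,\dots,A_k)$ is block diagonal. The index sets $S_1,\dots,S_k$ of its blocks are the clusters.

### 3.2 The Estimators

Let $n=T-1$ and

$$\hat\Sigma=\frac1n\sum_{t=1}^nX_tX_t^\top,\qquad \hat\Sigma_1=\frac1n\sum_{t=1}^nX_tX_{t+1}^\top .$$

Write $\gamma_i,\hat\gamma_i$ for the $i$-th columns of $\Sigma_1,\hat\Sigma_1$, and let $L_i(\beta)=\|\hat\Sigma\beta-\hat\gamma_i\|_\infty$. Two programs for the $i$-th row of $A$ appear in [6]:

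$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad L_i(\beta)\le\mu, \tag{3.2}$$

$$\min_\beta\ \lambda L_i(\beta)+\|\beta\|_1. \tag{3.3}$$

The theorem of [6] concerns (3.3). We study the family

$$\min_\beta\ F(\beta),\qquad F(\beta)=\lambda\max\{L_i(\beta),\mu\}+\|\beta\|_1, \tag{3.4}$$

which reduces to (3.3) at $\mu=0$. It is still a linear program. Up to an additive constant, the truncation is the insensitive loss familiar from support vector regression [12].

### 3.3 Discussion

The idealized case $\hat\Sigma=I$ shows why truncation matters. There, (3.3) soft-thresholds $\hat\gamma_i$ at the level $t\ge0$ that minimizes $\lambda t+\sum_j(|(\hat\gamma_i)_j|-t)_+$. For generic data and noninteger $\lambda<d$, exactly $\lfloor\lambda\rfloor$ coefficients survive, however small the noise is. Once that number exceeds the cluster size, some of them are wrong. This observation is only motivation; Section 5 treats the actual random matrix $\hat\Sigma$.

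## 4 MAIN RESULTS

### 4.1 Preliminaries

**Definition 4.1** (Cluster Recovery Property [6]). A program has the *cluster recovery property* (CRP) if, for each $i$, every minimizer for row $i$ is nonzero and supported on the cluster containing $i$.

**Definition 4.2** (Inradius [10]). For $M\in\mathbb R^{s\times s}$, let $r(\mathcal P(M))$ be the largest radius of a Euclidean ball of $\mathbb R^s$ contained in $\mathcal P(M)$.

The set $\mathcal P(M)$ is symmetric and has support function $u\mapsto\|M^\top u\|_\infty$. Hence

$$r(\mathcal P(M))=\min_{\|u\|_2=1}\|M^\top u\|_\infty. \tag{4.1}$$

As in [6], put $r_0^l=r(\mathcal P(\Sigma_{S_l,S_l}))$, $r_1^l=r(\mathcal P((\Sigma_1)_{S_l,S_l}))$, $r_0r_1=\min_l r_0^lr_1^l$, and

$$\rho=\frac{16\|\Sigma\|_2\,\sigma}{(1-a)\min_j\Sigma_{jj}}\,\eta,\qquad \eta=\sqrt{\frac{6\log d+4}{T}}.$$

For $i$ in cluster $S$, let $g_i=\|(\gamma_i)_S\|_\infty$ and $m_i=\|\Sigma_{S^c,S}\|_{\max}$. By Cauchy–Schwarz, $g_i\le\sigma$.

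Theorem 4.3 of [6] asserts the following. If

$$r_0r_1(g_i-2\rho)>m_i+2\rho\quad\text{for all } i, \tag{4.2}$$

then, with probability at least $1-6/d$, program (3.3) has the CRP whenever

$$\frac1{r_0r_1(g_i-2\rho)-\rho}<\lambda<\frac1{\rho+m_i}\quad\text{for all } i. \tag{4.3}$$

Condition (4.2) is printed in [6] as a fraction with denominator $g_i-2\rho$. We take that denominator to be positive, as it must be for the lower endpoint in (4.3) to be positive. It is positive in all our counterexamples.

### 4.2 Theoretical Guarantees

**Theorem 4.3** (Corrected Recovery Theorem). *In the model of Section 3.1, let $R=r_0r_1/\sigma^2$ and suppose that*

$$R(g_i-2\rho)>m_i+2\rho\quad\text{for all } i. \tag{4.4}$$

*With probability at least $1-d^{-4}$, the following holds simultaneously for all $i$, all $\mu\in[0,\rho]$ and all*

$$\lambda\ge\frac1{R(g_i-2\rho)}. \tag{4.5}$$

*Every minimizer $\hat\beta$ of (3.4) is nonzero and satisfies*

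$$\|\hat\beta_{S^c}\|_1\le\lambda\big(\rho-\max\{L_i(\hat\beta),\mu\}\big)_+, \tag{4.6}$$

*where $S$ is the cluster of $i$. In particular, (3.4) with $\mu=\rho$ has the CRP whenever (4.5) holds for all $i$.*

**Corollary 4.4** (The Unmodified Programs). *Under the assumptions of Theorem 4.3, the following hold with probability at least $1-d^{-4}$.*

*(a) If $\rho\le\mu<\|\hat\gamma_i\|_\infty$, every solution of (3.2) is nonzero and supported on the cluster of $i$. The choice $\mu=\rho$ is admissible for all $i$, and so gives the CRP.*

*(b) For each $i$ there is a nonempty open interval of $\lambda>0$, depending on $i$ and on the data, on which every minimizer of (3.3) is nonzero and supported on the cluster of $i$.*

The proofs are in Appendix A.

**Remark 4.5** (Comparison with the Printed Statement). If $\sigma\le1$, then $R\ge r_0r_1$, so (4.2) implies (4.4) and (4.3) implies (4.5). In this case, replacing $L_i$ by $\max\{L_i,\rho\}$ makes the printed theorem true with all its constants unchanged.

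**Remark 4.6** (The Untruncated Loss). At $\mu=0$, inequality (4.6) shows that (3.3) puts weight at most $\lambda\rho$ outside the cluster. It puts none there if the attained loss is at least $\rho$.

**Remark 4.7** (Scope). The CRP excludes edges between clusters in the estimated affinity graph. It does not assert that each cluster is connected, and we make no claim about the subsequent spectral clustering step.

## 5 COUNTEREXAMPLES

Fix a cluster size $s\ge1$ and a number of clusters $k\ge7$, and let $d=ks$. With $\Pi$ the $s\times s$ cyclic permutation matrix and $v_1,\dots,v_k>0$, take

$$A=\tfrac12\operatorname{diag}(\Pi,\dots,\Pi),\qquad \Sigma=\operatorname{diag}(v_1I_s,\dots,v_kI_s),\qquad \Psi=\tfrac34\Sigma .$$

This is a stationary model with independent clusters. By (4.1), for $i\in S_l$,

$$r_0^l=\frac{v_l}{\sqrt s},\qquad r_1^l=\frac{v_l}{2\sqrt s},\qquad g_i=\frac{v_l}2,\qquad m_i=0. \tag{5.1}$$

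**Theorem 5.1.** *In this model the following hold.*

*(a) (Failure on the whole range.) Let all $v_l=1$ and $32\eta<1/(8s+4)$. Then (4.2) holds, and (4.3) is a nonempty subinterval of $(4s,\infty)$. With probability at least $1-d^{-4}$, for every $\lambda>4s$ and every $i$, every minimizer of (3.3) has a nonzero entry outside the cluster of $i$.*

*(b) (No common parameter.) Let $v_1=1/(5s)$, let all other $v_l=1$, and take $T$ large enough for (4.2). The probability that (3.3) has the CRP for some $\lambda>0$ tends to zero as $k\to\infty$ with $s$ fixed, uniformly in such $T$.*

*(c) (Scale.) Let all $v_l=v$ and fix $T$ with $32\eta<1/4$. For all sufficiently large $v$, condition (4.2) holds and $\lambda=1/(2v)$ satisfies (4.3). With probability at least $1-d^{-4}$, the only minimizer of (3.4) at this $\lambda$ is zero, for every $i$ and every $\mu\ge0$.*

The proof is in Appendix B. Since $d^{-4}<1-6/d$, part (a) refutes Theorem 4.3 of [6]. It requires only

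$$T>1024(8s+4)^2(6\log d+4),$$

so it includes cases with $d\gg T$. Part (b) shows that, under (4.2), a guarantee with a common $\lambda$ requires a change of estimator. Part (c) shows that truncation does not remove the need to normalize.

## 6 CONCLUSIONS

The recovery theorem of [6] fails for the estimator and parameter range in its statement. Its conclusion becomes true once the loss is truncated at $\rho$ and the product of inradii is normalized. The reason is elementary: coefficients outside the cluster can be exchanged for cheaper ones inside it, and the exchange does not increase the truncated loss.

## A PROOF OF THE CORRECTED THEOREM

### A.1 Concentration

**Lemma A.1.** *Suppose $\rho\le\sigma/2$, and let $\varepsilon=(1-a)\rho/2$. The event*

$$\mathcal E:\qquad\|\hat\Sigma-\Sigma\|_{\max}\le\rho,\qquad\|\hat\Sigma_1-\Sigma_1\|_{\max}\le\rho,\qquad\|\hat\Sigma_1-\hat\Sigma A^\top\|_{\max}\le\varepsilon$$

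*has probability at least $1-d^{-4}$.*

*Proof.* Put $b=2\|\Sigma\|_2/(1-a)$. Then $\rho\ge8b\eta\ge16\sigma\eta$, so $\eta\le1/32$. In particular $T\ge2$, that is, $2n\ge T$.

We have $\hat\Sigma_1-\hat\Sigma A^\top=n^{-1}\sum_tX_tZ_t^\top$. So each of the $3d^2$ entries to be bounded has the form $(Q-\mathbb EQ)/n$ with $Q=U^\top V$, where each of $U,V$ lists $n$ consecutive values of one coordinate of $X$ or $Z$. The covariance matrices of $U$ and $V$ have spectral norm at most $b$. For $X$, this follows by summing $|(A^h\Sigma)_{jj}|\le a^h\|\Sigma\|_2$ along a row. For $Z$, it follows from $\Psi_{jj}\le\sigma$.

Write $U=P_1\xi$ and $V=P_2\xi$ with $\xi$ standard Gaussian. Then $Q=\xi^\top M\xi$, where $M$ is the symmetric part of $P_1^\top P_2$. The latter matrix has rank at most $n$ and norm at most $b$. Thus

$$\|M\|_2\le b,\qquad\operatorname{Var}Q=2\|M\|_F^2\le2nb^2.$$

Diagonalizing $M$ and using $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$ gives

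$$\mathbb Ee^{u(Q-\mathbb EQ)}\le e^{u^2\operatorname{Var}Q}\qquad\text{for }|u|\le1/(4b).$$

If $\operatorname{Var}Q\le n\nu^2$ and $\nu\ge4b\eta$, Markov's inequality with $u=\pm\eta/\nu$ yields

$$\mathbb P\big(|Q-\mathbb EQ|>3n\nu\eta\big)\le2e^{-2n\eta^2}\le2e^{-4}d^{-6}.$$

For the first two matrices take $\nu=2b$, so that $3\nu\eta\le\rho$. For the third, the summands $X_{t,j}Z_{t,i}$ are uncorrelated and have variance at most $\sigma^2$. We may therefore take $\nu=\sigma\ge2\rho\ge4b\eta$, and then $3\nu\eta\le8\|\Sigma\|_2\eta\le\varepsilon$. A union bound finishes the proof, since $6e^{-4}<1$. ∎

### A.2 The Inradii

**Lemma A.2.** *If $R>0$, then for every cluster $S$ and every $u\in\mathbb R^S$,*

$$\sigma R\,\|u\|_1\le a\,\|\Sigma_{S,S}\,u\|_\infty .$$

*Proof.* Let $S=S_l$, $s=|S|$, $B=\Sigma_{S,S}$ and $C=A_lB=((\Sigma_1)_{S,S})^\top$. By (4.1),

$$\|Bu\|_\infty\ge r_0^l\|u\|_2,\qquad\|Cu\|_\infty\ge r_1^l\|u\|_2 .$$

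So $B$ and $C$ are invertible, and $\|C^{-1}w\|_2\le1/r_1^l$ for every sign vector $w$. Averaging the square over $w$ gives $\|C^{-1}\|_F\le1/r_1^l$. Since $B$ is positive definite, $(B^{-1})_{jj}\ge1/B_{jj}\ge1/\sigma$. Hence

$$\sqrt s/\sigma\le\|B^{-1}\|_F=\|C^{-1}A_l\|_F\le a/r_1^l .$$

It follows that

$$a\|Bu\|_\infty\ge\frac{a\,r_0^l}{\sqrt s}\|u\|_1\ge\frac{r_0^lr_1^l}{\sigma}\|u\|_1\ge\sigma R\|u\|_1.\qquad∎$$

### A.3 The Exchange

Assume (4.4). It forces $R>0$ and $2\rho<g_i\le\sigma$, so both lemmas apply. For the rest of Appendix A we work on $\mathcal E$.

Fix $i$ with cluster $S$, and drop the subscript $i$. Let $\beta^*$ be the $i$-th row of $A$, written as a column. It is supported on $S$, and $L(\beta^*)\le\varepsilon$.

**Lemma A.3.** *If $L(\beta)\le t$, there is a vector $\beta'$ supported on $S$ with*

$$\|\beta'\|_1\le\|\beta\|_1-(1-a)\|\beta_{S^c}\|_1,\qquad L(\beta')\le t+(1-a)(\rho-t)_+ .$$

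*Proof.* Put $q=m+\rho$, so that $\|\hat\Sigma_{S^c,S}\|_{\max}\le q$. By (4.4), $\sigma R\ge gR>q+\rho$. Lemma A.2 then gives

$$a\|\hat\Sigma_{S,S}\,u\|_\infty\ge(\sigma R-a\rho)\|u\|_1\ge q\|u\|_1\qquad\text{for all } u. \tag{A.1}$$

In particular $\hat\Sigma_{S,S}$ is invertible. Define

$$\beta'_S=\beta_S+u,\qquad\beta'_{S^c}=0,\qquad\text{where }u=\hat\Sigma_{S,S}^{-1}\hat\Sigma_{S,S^c}\beta_{S^c}.$$

By (A.1), $q\|u\|_1\le a\|\hat\Sigma_{S,S^c}\beta_{S^c}\|_\infty\le aq\|\beta_{S^c}\|_1$. This proves the first inequality.

By construction $(\hat\Sigma\beta')_S=(\hat\Sigma\beta)_S$, so the residuals of $\beta'$ on $S$ are at most $t$ in absolute value. The vector $h=\beta'-\beta^*$ is supported on $S$ and therefore satisfies $\|\hat\Sigma_{S,S}h_S\|_\infty\le t+\varepsilon$. Using (A.1) again,

$$\|(\hat\Sigma\beta'-\hat\gamma)_{S^c}\|_\infty\le\varepsilon+q\|h\|_1\le\varepsilon+a(t+\varepsilon)\le t+(1-a)(\rho-t).$$

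The last step uses $(1+a)\varepsilon\le(1-a)\rho$. ∎

### A.4 Proof of Theorem 4.3

Let $\hat\beta$ minimize $F$, and apply Lemma A.3 to it with $t=\max\{L(\hat\beta),\mu\}$. Then

$$0\le F(\beta')-F(\hat\beta)\le(1-a)\big[\lambda(\rho-t)_+-\|\hat\beta_{S^c}\|_1\big],$$

which is (4.6).

Next, $\Sigma_{S,S}\beta^*_S=\gamma_S$, so Lemma A.2 gives $\|\beta^*\|_1\le ag/(\sigma R)<1/R$. By (4.5),

$$F(\beta^*)<\lambda\rho+1/R\le\lambda(g-\rho)\le\lambda\|\hat\gamma\|_\infty\le F(0).$$

Thus zero is not a minimizer. ∎

### A.5 Proof of Corollary 4.4

(a) The vector $\beta^*$ is feasible and zero is not. Lemma A.3 with $t=\mu$ maps a feasible $\beta$ to a feasible $\beta'$, whose norm is strictly smaller unless $\beta_{S^c}=0$. The choice $\mu=\rho$ is admissible because $\|\hat\gamma\|_\infty\ge g-\rho>\rho$.

(b) For $t\ge\min L$, let $V(t)=\min\{\|\beta\|_1:L(\beta)\le t\}$. As the value of a parametric linear program, $V$ is convex and piecewise linear with finitely many pieces (see [2] for computing such paths). It is positive below $t_0=\|\hat\gamma\|_\infty$ and zero from $t_0$ on. Also $\min L\le\rho<t_0$.

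Let $[t_1,t_0]$ be the maximal linear piece ending at $t_0$, with slope $-\lambda_1$. Let $-\lambda_2$ be the slope of the preceding piece, with $\lambda_2=\infty$ if there is none. For $\lambda\in(\lambda_1,\lambda_2)$, the function $\lambda t+V(t)$ is minimized only at $t_1$. Every minimizer $\hat\beta$ of (3.3) therefore has $L(\hat\beta)=t_1$ and $\|\hat\beta\|_1=V(t_1)>0$.

For $c\in(0,1)$ put $t_c=ct_1+(1-c)t_0$. Then $L(c\hat\beta)\le t_c$ and $\|c\hat\beta\|_1=V(t_c)$, so $c\hat\beta$ solves (3.2) with $\mu=t_c$. For small $c$ we have $\rho\le t_c<t_0$, and (a) shows that $\hat\beta$ is supported on $S$. ∎

## B PROOF OF THEOREM 5.1

In each part we will have $\rho\le\sigma/2$, so Lemma A.1 applies and we work on $\mathcal E$. Call row $j$ *active* at $\beta$ if $|(\hat\Sigma\beta-\hat\gamma_i)_j|=L_i(\beta)$.

### B.1 Two Lemmas

Fix $i$ with cluster $S$, and let $x_j=(X_{1,j},\dots,X_{n,j})^\top$. Let $W\in\mathbb R^{n\times(s+1)}$ have the columns $x_j$, $j\in S$, followed by $(X_{2,i},\dots,X_{T,i})^\top$. For $j\notin S$ put $w_j=W^\top x_j/n$. If $\beta$ is supported on $S$, then

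$$(\hat\Sigma\beta-\hat\gamma_i)_j=\langle w_j,(\beta_S,-1)\rangle\qquad(j\notin S). \tag{B.1}$$

**Lemma B.1.** *Let $n\ge s+1$. Almost surely, $W$ has rank $s+1$, and every $\beta$ supported on $S$ has at most $2s+1$ active rows and satisfies $L_i(\beta)>0$.*

*Proof.* The data have a joint density, since $\Sigma$ and $\Psi$ are positive definite. The top $(s+1)\times(s+1)$ minor of $W$ is a nonzero polynomial in the data. Indeed, $X_{s+2,i}$ occurs only in its last entry, and the cofactor of that entry is a determinant of $s^2$ distinct variables. This proves the rank assertion.

Condition on the series in $S$. The other clusters are independent of them, so $(w_j)_{j\notin S}$ has a joint density. Almost surely, no $s+2$ of these points lie on a common affine hyperplane of $\mathbb R^{s+1}$, whatever signs are attached to them. By (B.1), at most $s+1$ rows outside $S$ are active, and so at most $2s+1$ rows are active in all. If $L_i(\beta)$ were zero, all $d>2s+1$ rows would be active. ∎

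**Lemma B.2.** *Suppose that $\mathcal E$ holds, $\rho<1/(8s+4)$ and $\lambda>4s$. If $L_i(\beta)>0$ and $\beta$ has at most $2s+1$ active rows, all with $\Sigma_{jj}=1$, then $\beta$ does not minimize (3.3).*

*Proof.* Let $y=\hat\Sigma\beta-\hat\gamma_i$. Set $h_j=-\operatorname{sign}(y_j)$ on active rows and $h_j=0$ elsewhere. Since $\Sigma$ is diagonal, each active $j$ satisfies

$$\operatorname{sign}(y_j)(\hat\Sigma h)_j\le-1+(2s+1)\rho<-\tfrac34 .$$

For small $\tau>0$, moving to $\beta+\tau h$ thus lowers $L_i$ by at least $3\tau/4$. It raises the $\ell_1$ norm by at most $(2s+1)\tau\le3s\tau$. Since $\lambda>4s$, the objective decreases. ∎

In parts (a) and (b) we will have $64/\sqrt T\le\rho<1/(8s+4)$, which ensures $n\ge s+1$.

### B.2 Proof of Part (a)

Here $\rho=32\eta$. By (5.1), condition (4.2) reads $(1/2-2\rho)/(2s)>2\rho$, which is equivalent to $\rho<1/(8s+4)$. It makes the interval (4.3) nonempty, and the lower endpoint of that interval is

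$$\Big(\frac1{4s}-\frac\rho s-\rho\Big)^{-1}>4s .$$

By Lemmas B.1 and B.2, almost surely on $\mathcal E$, no vector supported on the cluster of $i$ minimizes (3.3), for any $i$ and any $\lambda>4s$. ∎

### B.3 Proof of Part (b)

Condition (4.2) implies $\rho<v_1/4=1/(20s)<1/(8s+4)$.

*The case $\lambda\le4s$.* Take $i\in S_1$. One entry of $\hat\gamma_i$ in $S_1$ has magnitude at least $v_1/2-\rho>\rho$, while those outside $S_1$ have magnitude at most $\rho$. So $\|\hat\gamma_i\|_\infty$ is attained in a row of $S_1$. All entries of $\hat\Sigma$ in that row have magnitude at most $v_1+\rho<1/(4s)$. Hence

$$L_i(\beta)\ge L_i(0)-(v_1+\rho)\|\beta\|_1,$$

and zero is the only minimizer.

*The case $\lambda>4s$.* Take $i\in S_2$ and condition on the series in $S_2$. For $j\in S_l$ with $l\ne2$, we have $x_j\sim N(0,v_l\Gamma)$, where $\Gamma$ is positive definite and does not depend on $j$ or $l$. After a common invertible linear map, we therefore have $w_j\sim N(0,v_lI_{s+1})$.

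Choose one index from each of $S_3,\dots,S_k$, and let $K$ be the convex hull of the corresponding independent points $w_j$. The probability that some $w_j$ with $j\in S_1$ lies outside the interior of $K$ is at most

$$\delta_s(k)=s\,\mathbb P\big(\sqrt{v_1}\,\xi_0\notin\operatorname{int}\operatorname{conv}(\xi_1,\dots,\xi_{k-2})\big),$$

where the $\xi_j$ are independent standard Gaussians in $\mathbb R^{s+1}$. This bound does not depend on $T$. It tends to zero as $k\to\infty$, because an infinite Gaussian sample is almost surely dense.

When all these points lie in the interior of $K$, (B.1) shows that no row of $S_1$ is active at any $\beta$ supported on $S_2$. Lemmas B.1 and B.2 then exclude every such $\beta$ as a minimizer.

Together, the two cases show that the probability of the CRP holding for some $\lambda>0$ is at most $d^{-4}+\delta_s(k)$. ∎

### B.4 Proof of Part (c)

Here $\rho=32\eta v<v/4$. By (5.1), the left side of (4.2) is a positive multiple of $v^3$ and the right side is a multiple of $v$. So (4.2) holds for large $v$. The lower endpoint of (4.3) is $O(v^{-3})$ and the upper endpoint exceeds $4/v$, so the interval contains $\lambda=1/(2v)$ for large $v$.

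On $\mathcal E$ we have $\lambda\|\hat\Sigma\|_{\max}\le5/8$. For every $\mu\ge0$ it follows that

$$F(\beta)\ge F(0)+\tfrac38\|\beta\|_1,$$

and zero is the only minimizer. ∎
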